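\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Exact Pure Nash Equilibria in Random Interference Games\\ on Smooth Planar Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an interference game, wireless links choose channels selfishly. Interference is not symmetric, so the game need not have a potential, or even a pure Nash equilibrium. For randomly placed links, Bistritz and Leshem proved convergence to an approximate equilibrium when the number of channels is polynomial in the number of links and interference is negligible next to noise. We prove that exact equilibria exist. Place $N$ short omnidirectional links uniformly in a smooth connected planar region, with path-loss exponent above two. The powers are equal, or are set by a local rule whose values fill a compact interval of positive levels. If the number of channels $K$ is between $C\log^{3}N$ and $N/C$, then with high probability the game has a strict pure Nash equilibrium, at every noise level. In this equilibrium each link would receive a constant factor more interference on any other channel. Best-response dynamics in which dissatisfied players occasionally pick a random channel then converge almost surely to an exact equilibrium from every initial profile; we do not bound the time this takes. With equal powers, nearest-neighbor links and $5\le K\le\log N/(10\log\log N)$, with high probability there is no pure equilibrium.
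\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} simplest way to share a radio spectrum is to let each link move to the channel on which its receiver hears the least interference. The allocations at which this rule comes to rest are the pure Nash equilibria (PNE) of an interference game. If the game has none, some link always wants to move, however carefully the channels were assigned. The first question about such a game is therefore whether a PNE exists.

When interference is reciprocal, the total interference is a potential function \cite{MS} and best-response (BR) dynamics converge \cite{GADIA,ESM}. In general it is not reciprocal, because the distance from one link's transmitter to another's receiver differs from the reverse distance. Small examples without a PNE are well known. The usual remedies are to charge each link for the interference it causes (see the survey \cite{Yamamoto}), or to replace the physical model by an interference graph with special structure \cite{Ahmad,ChenHuang}. Both change the game. General results on learning, such as \cite{HMC,JSST}, reach a PNE on the assumption that there is one. In large games this assumption can fail: for some network games on random graphs, a local obstruction typically rules out every PNE \cite{Pei}.

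Bistritz and Leshem \cite{BL} kept the selfish utilities and asked what happens in a typical network. They placed $N$ players at random and proved that approximate BR dynamics reach an $\varepsilon$-PNE with high probability, for fixed $\varepsilon>0$, provided that $N/K=o((N/\log N)^{\alpha/(\alpha+2)})$. Here $K$ is the number of channels and $\alpha$ is the path-loss exponent. In their regime each player has many channels on which interference is negligible next to noise, and the tolerance $\varepsilon$ makes him indifferent among them. This leaves open whether a typical interference game has an exact equilibrium.

We show that it does, for all $K$ between $C\log^{3}N$ and $N/C$. Moreover, the equilibrium is strict, with a margin that does not shrink as the network grows. We assume a smooth connected region, $\alpha>2$, omnidirectional antennas, and powers that follow a local rule whose values fill a compact interval of positive levels. These assumptions are stronger than those of \cite{BL}, which allows beamforming, arbitrary powers below a cap, rough regions and small loads. On the other hand, we assume nothing about the noise, and the number of channels need only be polylogarithmic. Some growth is necessary: with equal powers and nearest-neighbor links, there is typically no PNE when $5\le K\le\log N/(10\log\log N)$. We also show that a small random perturbation of the BR dynamics stops at an exact equilibrium, although we obtain no time bound.

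Co-channel links in a good allocation are much farther apart than a link is long, so the game is close to a symmetric one. Closeness to a potential game yields only approximate equilibria \cite{COP}. An exact equilibrium must survive $N(K-1)$ comparisons, and the asymmetry may reverse any comparison that is nearly tied. We therefore construct an allocation with no near-ties at all. Such an allocation is easy to imagine when every channel is a lattice in the whole plane. Here it must accommodate a curved boundary, unequal powers and random positions. It must also have room for exactly $N$ players, since a vacant site may attract a neighbor.

Our construction does not use lattices. It rests on the following observation: if a pattern of transmitters minimizes a suitable energy, then deleting one transmitter leaves a pattern that can be improved by a definite amount, by moving a neighbor toward the vacancy. This amount becomes the margin of the equilibrium.

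Several ingredients come from other fields. The energy is the dual objective of grand-canonical optimal transport \cite{DLN}. Gaps created by relaxation around a vacancy are familiar in the physics of Coulomb glasses \cite{Efros}. Our separation, covering and cut-and-paste arguments are of the kind used for Riesz and Coulomb energies \cite{HSV,RNS}, and our penalized minimization follows Ekeland \cite{Ekeland}. We also use transport along the heat flow \cite{GN,KM} and a sliding-puzzle argument in the spirit of \cite{Wilson}.

Section II describes the model, and Section III defines the dynamics and states the results. Section IV constructs reuse patterns with a margin, and Section V turns them into an equilibrium. Section VI proves convergence, Section VII treats games with few channels, and Section VIII concludes. Three lemmas are proved in the appendices.

\section{Interference Games}

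\begin{defn}[Interference Game]
Each player $n\in\{1,\dots,N\}$ has a transmitter at $T_n\in\mathbb{R}^2$, a receiver at $Z_n\neq T_n$ and a power $P_n>0$. He chooses a channel $a_n\in\{1,\dots,K\}$. His interference on channel $k$ and his utility are
\begin{equation}
I_n(k,\mathbf{a})=\sum_{m\neq n:\,a_m=k}\frac{P_m}{|T_m-Z_n|^{\alpha}},\qquad
u_n(\mathbf{a})=\log_2\left(1+\frac{P_n|T_n-Z_n|^{-\alpha}}{N_0+I_n(a_n,\mathbf{a})}\right),
\end{equation}
where $N_0\ge0$ is the noise. A channel that minimizes $I_n(\cdot,\mathbf{a})$ is a best response of player $n$. A profile is a PNE if every player uses a best response. It is a strict PNE if, in addition, these best responses are unique.
\end{defn}

As in \cite{BL}, the receiver may be another player, so that $Z_n=T_{d(n)}$. The interference on the channel of $d(n)$ is then infinite. Best responses do not depend on $N_0$. They are also unchanged when all powers, or all distances, are multiplied by a common factor.

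\subsection{Random Interference Game}

Fix $\alpha>2$ and $b>0$. Let $\mathcal{D}$ be the closure of a bounded connected open set with $C^\infty$ boundary and area $1$. The transmitters are independent and uniform in $\mathcal{D}$. The receivers are arbitrary subject to
\begin{equation}\label{eq:range}
|T_n-Z_n|\le b\sqrt{\log N/N}.
\end{equation}
This is the order of the transmission range in \cite{BL}. For large $b$, with high probability it allows every player to address any of his five nearest neighbors.

\subsection{System Model}

\begin{defn}[Local Power Rule]
The powers are $P_n=\bar Pp_n$, where the common factor $\bar P$ may depend on $N$. The level $p_n\in[1,\Gamma]$ is a fixed measurable function of an i.i.d.\ label of player $n$ and of the set of vectors $\sqrt N(T_m-T_n)$, $m\ne n$, that have length at most $b$. Let $\mu$ be the law of $p_n$ when these vectors come from a Poisson process of intensity $1$ in the plane. We require the support of $\mu$ to be $[1,\Gamma]$.
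\end{defn}

The definition covers equal powers ($\Gamma=1$) and independent powers with full support in $[1,\Gamma]$. It also covers the power control simulated in \cite{BL}, which inverts the path loss to one of the five nearest neighbors, once that rule is clipped to a fixed dynamic range.

We write $l=N/K$ for the load and $R=\sqrt l$. In Sections IV--VI and the appendices we set $\bar P=1$ and dilate the plane by $R$. The region becomes $\Omega=R\mathcal{D}$. It has area $l$ and holds $K$ players per unit area, which is one per channel.

The letters $C$ and $c$ denote positive constants that depend only on $\alpha$ and $\Gamma$. Constants in $O(\cdot)$ may depend on all fixed data, but not on $N$ or $K$. In Sections IV--VI and the appendices, $o(\cdot)$ refers to $R\to\infty$, and $R$ is assumed to exceed a sufficiently large constant.

\section{Trembling Asynchronous BR Dynamics}

\begin{defn}[Trembling BR Dynamics]
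Fix $\beta\in(0,1]$. At each step a uniformly random player acts. If his channel is a best response, he keeps it. Otherwise he moves to a best response with probability $1-\beta$, and to a uniformly random channel with probability $\beta$.
\end{defn}

A player needs only his own interference measurements. As in communication-free channel selection \cite{LC}, a satisfied player never experiments. Hence the absorbing states are exactly the PNE.

\begin{thm}[Main Result]\label{thm:main}
Fix $\mathcal{D}$, $\alpha>2$, $b$ and a local power rule as in Section II. There are a constant $\gamma>0$, depending only on $\alpha$ and $\Gamma$, and a constant $C_*$ with the following property. Let $N$ be sufficiently large, and let
\begin{equation}\label{eq:K}
C_*\log^3N\le K\le N/C_*.
\end{equation}
Then, with probability at least $1-1/N$, there is a profile $\mathbf{a}^*$ such that for every choice of receivers satisfying \eqref{eq:range},
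\begin{equation}\label{eq:margin}
0<I_n(a_n^*,\mathbf{a}^*)<\infty\quad\text{and}\quad I_n(k,\mathbf{a}^*)\ge(1+\gamma)\,I_n(a_n^*,\mathbf{a}^*)\qquad\text{for all }n\text{ and all }k\ne a_n^*.
\end{equation}
In particular, $\mathbf{a}^*$ is a strict PNE at every noise level.
\end{thm}

By \eqref{eq:margin}, the equilibrium persists if the cross gains are multiplied by arbitrary factors in $[1,1+\gamma]$, which may differ between pairs of links and between channels.

\begin{thm}[Convergence]\label{thm:dyn}
Under the assumptions of Theorem \ref{thm:main}, the following holds with probability at least $1-1/N$ over the game. For every $\beta\in(0,1]$ and every initial profile, the trembling BR dynamics almost surely stop at an exact PNE after finitely many steps. In every PNE, every player has a signal-to-interference ratio of at least $cb^{-\alpha}(K/\log N)^{\alpha/2}$.
\end{thm}

\begin{thm}[Few Channels]\label{thm:lower}
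Let the powers be equal, and let each player transmit to his nearest neighbor. If $5\le K\le\log N/(10\log\log N)$, then the probability that a PNE exists tends to $0$ as $N\to\infty$.
\end{thm}

To prove Theorem \ref{thm:main}, we first design $K$ patterns of ideal transmitter positions, one per channel, without looking at the players. We then match the players to these positions while almost preserving all distances.

\section{Stability of Reuse Patterns}

Let $\delta>0$ be a small constant, to be chosen in Section V. Split $[1,\Gamma]$ into intervals of equal length at most $\delta$. Let $Q$ be the set of their left endpoints, and let $\mu_q>0$ be the $\mu$-measure of the interval that starts at $q$. If $\Gamma=1$, take $Q=\{1\}$.

A \emph{point} $x$ is a position together with a \emph{mark} $p_x\in Q$. Distances refer to positions. A \emph{pattern} is a finite set of points with distinct positions. It is $r$-separated if all its distances are at least $r$. We write $X-x$ and $X+y$ for deletion and insertion, and $\triangle$ for symmetric difference. The interference that $X$ produces at $y$ is
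\[
F_X(y)=\sum_{x\in X}p_x|x-y|^{-\alpha}.
\]

It is convenient to truncate the path loss. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For a constant $\rho\ge8$, put $w(z)=|z|^{-\alpha}\chi(|z|/\rho)$. Given a real function $v$ on points, called a \emph{price}, define
\begin{equation}
U_X(y)=p_y\sum_{x\in X}p_xw(x-y),\qquad
\mathcal{E}(X)=\frac12\sum_{x\in X}U_{X-x}(x),\qquad
\Phi(X)=\mathcal{E}(X)-\sum_{x\in X}v(x).
\end{equation}
Thus $\Phi(X+y)-\Phi(X)=U_X(y)-v(y)$. Both $F_X$ and $U_X$ are infinite at occupied positions. Constants denoted by $C$ or $c$ will not depend on $\rho$, $Q$ or $\mu$, which allows us to choose $\rho$ and $\delta$ later.

The first lemma solves a model problem with a straight boundary. It gives a price under which minimizers of $\Phi$ cover the region evenly on average. The price depends on position only through the depth.

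\begin{lem}\label{lem:cyl}
There is $V\ge1$, depending only on $\alpha$ and $\Gamma$, such that the following holds with $s=\frac12V^{-1/\alpha}$ for all large integers $H$. Consider the cylinder $(\mathbb{R}/H\mathbb{Z})\times[0,H]$, and call its second coordinate the depth. There are an upper semicontinuous function $\psi:[0,H]\times Q\to[0,V]$ and a random $2s$-separated pattern $Y$ on the cylinder with these properties.
\begin{enumerate}
\item The expected number of points of $Y$ with mark $q$ in a measurable set $B$ is $\mu_q|B|$.
\item With the price $\psi$, almost surely $\Phi(Y')\ge\Phi(Y)-CH^{-1}|Y'\triangle Y|$ for every $s/4$-separated pattern $Y'$.
\item Every depth $h$ is within $2$ of a depth $h'$ with $\max_q\psi(h',q)\ge4^{-\alpha}$.
\item There is an interval $J=[h_0,h_0+D]\subset[H/4,3H/4]$, with $D=H^{1/5}$, on which every $\psi(\cdot,q)$ varies by $O(H^{-1/20})$.
\end{enumerate}
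\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

We will use two elementary bounds repeatedly. For $j\le2$, for $r\ge s/8$ and for every $s/4$-separated $X$,
\begin{equation}\label{eq:sum}
|\nabla^jw(z)|\le C|z|^{-\alpha-j},\qquad\sum_{x\in X:\,|x-y|\ge r}|x-y|^{-\alpha}\le Cr^{2-\alpha}.
\end{equation}
The second follows by counting points in dyadic annuli, since $\alpha>2$. In particular, for $x\in X$, the function $U_{X-x}$ and its first two derivatives are bounded by $C$ within distance $s/8$ of $x$.

From now on $H=\lfloor\sqrt R\rfloor$. Let $h(x)$ be the distance from $x$ to $\partial\Omega$. Patterns in $\Omega$ are always evaluated with the price
\begin{equation}\label{eq:price}
v(x)=\psi\bigl(\min\{h(x),h_0\},p_x\bigr).
\end{equation}
Since $\partial\mathcal{D}$ is smooth, $h$ is smooth in a boundary strip whose width is proportional to $R$, and its Hessian there is $O(1/R)$.

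\begin{defn}[Stable Pattern]
Fix $0<\lambda\le4^{-\alpha-1}$. A pattern $X$ in $\Omega$ is \emph{stable} if $\Phi(X')\ge\Phi(X)-\lambda|X'\triangle X|$ for every pattern $X'$ in $\Omega$.
\end{defn}

\begin{lem}\label{lem:basic}
A stable pattern $X$ is $s$-separated and satisfies $U_X(y)\ge v(y)-\lambda$ at every point $y$. Every position in $\Omega$ is within $r_0$ of $X$, where $r_0\ge1$ depends only on $\alpha$ and $\Gamma$. Furthermore, let $\Psi(X)$ be $0$, or $|X\triangle X_0|$ for a pattern $X_0$, or $\bigl||X|-j\bigr|$ for an integer $j$. Then $\Phi+\lambda\Psi$ has a minimizer, and every minimizer is stable.
\end{lem}
\begin{IEEEproof}
Inserting $y$ gives $U_X(y)\ge v(y)-\lambda$. If a point $x$ has a neighbor at distance less than $s$, then $U_{X-x}(x)>2^\alpha V\ge V+1$, so deleting $x$ lowers $\Phi$ by more than $1$. Hence stable patterns are $s$-separated.

By parts 3 and 4 of Lemma \ref{lem:cyl}, every position in $\Omega$ is within $2$ of a point $y$ with $v(y)\ge4^{-\alpha}/2$. (For depths above $h_0$, apply part 3 at the midpoint of $J$.) Then $U_X(y)\ge4^{-\alpha-1}$, and \eqref{eq:sum} bounds the distance from $y$ to $X$.

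In all three cases $|\Psi(X')-\Psi(X)|\le|X'\triangle X|$, so minimizers are stable. By the deletion argument, it suffices to minimize over $s$-separated patterns. These form a compact set, on which $\Phi+\lambda\Psi$ is lower semicontinuous.
\end{IEEEproof}

Define the \emph{surplus} of $x\in X$ by
\[
\Delta(X,x)=v(x)-U_{X-x}(x)=\Phi(X-x)-\Phi(X).
\]
The definition of stability gives only $\Delta\ge-\lambda$. The next lemma improves this to a positive lower bound.

\begin{lem}\label{lem:relax}
There are $c_1,C_1>0$, depending only on $\alpha$ and $\Gamma$, with the following property. Let $\rho\ge24r_0$, let $X$ be stable, let $x\in X$, and let $0<t\le s/8$. One point of $X-x$ can be moved by at most $t$, with no change in its mark or price, so that the resulting pattern $X^{x,t}$ satisfies
\begin{equation}\label{eq:relax}
\Phi(X^{x,t})\le\Phi(X)+\Delta(X,x)-c_1t+C_1t^2+2\lambda.
\end{equation}
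\end{lem}
\begin{IEEEproof}
Choose $y\in\Omega$ at distance $10r_0$ from $x$. If $h(x)\le2H$, take $y$ on the level curve of $h$ through $x$. By Lemma \ref{lem:basic} there is $z\in X$ within $r_0$ of $y$.

Let $z(\cdot)$ be a unit-speed curve with $z(0)=z$, oriented toward $x$ and defined as follows. If $h(x)\le2H$, it is the level curve of $h$ through $z$. Otherwise it is the line parallel to $x-y$. In both cases, for parameters in $[-t,t]$, the price is constant along the curve, the curvature is at most $1$, and the direction is within $O(1/R)$ of that of $x-y$. Therefore $8r_0\le|z(t)-x|\le|z-x|-t/2$ and $|z-x|\le\rho/2$. It follows that
\begin{equation}\label{eq:push}
p_xp_z\bigl(w(x-z(t))-w(x-z)\bigr)\ge c_1t.
\end{equation}

Let $A(\pm t)=U_{X-z}(z(\pm t))-U_{X-z}(z)$ be the change in $\Phi(X)$ when $z$ moves to $z(\pm t)$. Stability gives $A(-t)\ge-2\lambda$, and Taylor's formula gives $A(t)+A(-t)\le C_1t^2$. Hence $A(t)\le C_1t^2+2\lambda$. In the pattern $X-x$, the same move changes $\Phi$ by $A(t)$ minus the left side of \eqref{eq:push}. This proves \eqref{eq:relax}.
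\end{IEEEproof}

We can now show that no point of a stable pattern would gain by joining another stable pattern. We also obtain one pattern with a vacancy that attracts nobody. It will let us make the total number of points exactly $N$.

\begin{prop}\label{prop:gap}
The constants $\lambda$, $\rho$ and $\gamma\in(0,1)$ can be chosen, depending only on $\alpha$ and $\Gamma$, so that the following holds. There are a stable pattern $X_\bullet$ and an $s/2$-separated pattern $X_\circ$ with $|X_\circ|=|X_\bullet|-1$. Call a pattern \emph{admissible} if it is stable or equals $X_\circ$. Then for all admissible $X,X'$ and all $x\in X$,
\begin{equation}\label{eq:gap}
F_{X'}(x)\ge(1+2\gamma)F_{X-x}(x).
\end{equation}
\end{prop}
\begin{IEEEproof}
Choose $t_0\le s/8$ with $C_1t_0\le c_1/2$. By \eqref{eq:sum}, we can choose $t_1\le t_0$ so that moving one point of an $s$-separated pattern by at most $t_1$ changes each of the values $U_{X-y}(y)$ by at most $c_1t_0/8$. Set
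\[
\gamma_0=c_1t_1/4,\qquad\lambda=\min\{\gamma_0/14,\,4^{-\alpha-1}\}.
\]
Let $\Delta_*$ be the infimum of $\Delta(X,x)$ over all stable $X$ and all $x\in X$. Stability gives $\Phi(X^{x,t_0})\ge\Phi(X)-3\lambda$. Together with \eqref{eq:relax}, this yields
\[
\Delta_*\ge c_1t_0/2-5\lambda.
\]
Choose a stable $X_\bullet$ and $x_\bullet\in X_\bullet$ with $\Delta(X_\bullet,x_\bullet)\le\Delta_*+\lambda$. Let $X_\circ=X_\bullet^{x_\bullet,t_1}$. We claim that, for admissible $X,X'$ and $x\in X$,
\begin{equation}\label{eq:Ugap}
U_{X'}(x)\ge U_{X-x}(x)+\gamma_0.
\end{equation}

Deleting a point does not lower the surpluses of the others. Hence every surplus in an admissible pattern is at least
\[
\Delta_*-c_1t_0/8\ge\tfrac32\gamma_0-5\lambda\ge\gamma_0+\lambda.
\]
If $X'$ is stable, then $U_{X'}(x)\ge v(x)-\lambda$, and \eqref{eq:Ugap} follows.

Now let $X'=X_\circ$. If $X_\circ$ occupies the position of $x$, the left side of \eqref{eq:Ugap} is infinite. Otherwise $X\neq X_\circ$, so $X$ is stable. We have $\Phi(X_\circ+x)\ge\Phi(X_\bullet)-4\lambda$ by stability of $X_\bullet$, and $\Phi(X_\circ)\le\Phi(X_\bullet)+\Delta_*-2\gamma_0+3\lambda$ by \eqref{eq:relax}. Subtracting gives
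\[
U_{X_\circ}(x)\ge v(x)-\Delta_*+2\gamma_0-7\lambda\ge U_{X-x}(x)+\gamma_0.
\]
This proves \eqref{eq:Ugap}.

Finally, $F_{X'}(x)\ge U_{X'}(x)/p_x$, and $F_{X-x}(x)\le U_{X-x}(x)/p_x+C\rho^{2-\alpha}$ by \eqref{eq:sum}. Choose $\rho\ge24r_0$ so that the last term is at most $\gamma_0/(2\Gamma)$. Then $F_{X'}(x)\ge F_{X-x}(x)+\gamma_0/(2\Gamma)$. Since $F_{X-x}(x)\le C$, this gives \eqref{eq:gap}.
\end{IEEEproof}

The constants $\lambda$, $\rho$ and $\gamma$ are now fixed. The next two lemmas show that stable patterns can cover $\Omega$ evenly, up to its boundary, and that their sizes can be adjusted.

\begin{lem}\label{lem:unif}
There is a random stable pattern with the following property. For every measurable $B\subset\Omega$ of diameter at most $1$ and every $q\in Q$, its expected number of points with mark $q$ in $B$ is $\mu_q|B|+O(R^{-1/10})$.
\end{lem}
\begin{IEEEproof}
See Appendix B.
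\end{IEEEproof}

\begin{lem}\label{lem:size}
There are constants $\tau>0$ and $C_2\in\mathbb{N}$ such that, for every integer $j$ with $|j-l|\le\tau l$, some stable pattern $X$ has $\bigl||X|-j\bigr|\le C_2$.
\end{lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\section{Existence of a Strict Equilibrium}

Partition $\Omega$ into the Voronoi cells of a maximal $\delta/2$-separated subset. Each cell has diameter at most $\delta$ and area at least $c\delta^2$, so there are $O(l)$ cells. Put
\[
\kappa=R^{-1/10}+\sqrt{\log N/K}.
\]
By taking $C_*$ large in \eqref{eq:K}, we can make $R$ larger than any given constant and $\kappa\log R$ smaller than any given constant.

Call a multiset of $N$ points \emph{balanced} if, for every cell $B$ and every $q\in Q$, it has $K(\mu_q|B|+O(\kappa))$ points with mark $q$ in $B$. The implied constant does not depend on $C_*$. We regard player $n$ as the point at $T_n$ whose mark is $p_n$ rounded down to $Q$.

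\begin{lem}\label{lem:players}
With probability at least $1-1/N$, the players are balanced.
\end{lem}
\begin{IEEEproof}
Replace the players by a Poisson process of intensity $K$ in $\Omega$. Conditioning on exactly $N$ points multiplies probabilities by $O(\sqrt N)$.

Fix $B$ and $q$. A player's level depends only on his label and on the players within distance $b/\sqrt K$. Its law is $\mu$ unless he is within that distance of $\partial\Omega$. Hence the expected count is $K\mu_q|B|+O(\sqrt K)$.

Tile the plane by squares of side $b/\sqrt K$. The count is a sum of contributions from $O(K)$ squares. Each contribution is bounded by a Poisson variable of mean $b^2$ and is determined by the surrounding $3\times3$ block of squares. The contributions therefore split into nine families, each consisting of independent variables. By Bernstein's inequality the deviation is $O(\sqrt{K\log N})$, except with probability $N^{-4}$. A union bound over $B$ and $q$ completes the proof.
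\end{IEEEproof}

\begin{lem}\label{lem:slots}
There are admissible patterns $X_1,\dots,X_K$ whose union, counted with multiplicity, has exactly $N$ points and is balanced.
\end{lem}
\begin{IEEEproof}
Let $K_1=\lceil C_3\kappa K\rceil$, for a constant $C_3$ chosen below, and let $K_0=K-K_1-2C_2$. Since $C_*$ is chosen last, we may assume $K_0\ge K/2$.

Draw $K_0$ independent copies of the pattern in Lemma \ref{lem:unif}. Each has a bounded number of points in each cell. By Hoeffding's inequality and a union bound, some outcome has $K_0(\mu_q|B|+O(\kappa))$ points for every $B$ and $q$, with a constant independent of $C_3$. Fix such an outcome and add $2C_2$ copies of $X_\bullet$.

The number of points still needed to reach $N+C_2$ is $K_1l+O(\kappa Kl)$. For large $C_3$, this is within $\tau K_1l/2$ of $K_1l$. Split it into $K_1$ nearly equal integer targets. Apply Lemma \ref{lem:size} to these targets in turn, each time carrying the error, which is at most $C_2$, into the next target. The total number of points is then between $N$ and $N+2C_2$. Replace the appropriate number of copies of $X_\bullet$ by $X_\circ$ to make it $N$.

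The last $K_1+2C_2$ patterns put $O(\kappa K)$ points in each cell, so the union is balanced.
\end{IEEEproof}

Density errors accumulate over long distances, so a point of one balanced multiset may have to be matched to a distant point of another. For our purposes it is enough to preserve mutual distances.

\begin{lem}\label{lem:match}
If $\kappa\log R$ is sufficiently small, then any two balanced multisets admit a bijection $x\mapsto\tilde x$ such that, for all $x$ and $y$,
\begin{equation}\label{eq:match}
|p_x-p_{\tilde x}|\le\delta,\qquad\bigl||\tilde x-\tilde y|-|x-y|\bigr|\le7\delta\,(1+|x-y|).
\end{equation}
\end{lem}
\begin{IEEEproof}
We use the standard estimate for the Neumann heat semigroup on a smooth bounded connected domain. If $g$ is bounded and has mean zero, then its evolution $g_t$ satisfies
\begin{equation}\label{eq:heat}
\|\nabla^jg_t\|_\infty=O\bigl(t^{-j/2}e^{-\nu t}\|g\|_\infty\bigr),\qquad j=0,1,2,\quad t>0,
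\end{equation}
where $\nu>0$ depends on the domain. For $t\le1$ this follows from the Gaussian bounds on derivatives of the Green function \cite{EI}, and the spectral gap extends it to $t>1$. By scaling, the estimate for $\mathcal{D}$ holds on $\Omega$ with $\nu/R^2$ in place of $\nu$.

Take one of the multisets. On each cell $B$, let $f$ equal the number of its points in $B$ divided by $K|B|$. Then $f=1+O(\kappa)$, and $f$ has mean $1$. Let $f_t$ be its Neumann heat flow. The vector field $-\nabla f_t/f_t$ is tangent to $\partial\Omega$. By the continuity equation, its flow transports the densities $f_t$ to one another. By \eqref{eq:heat}, its size is $O(\kappa t^{-1/2}e^{-\nu t/R^2})$ and its Lipschitz constant is $O(\kappa t^{-1}e^{-\nu t/R^2})$. Here we use that intrinsic and Euclidean distances in $\Omega$ are comparable, uniformly in $R$.

Consequently, trajectories have limits as $t\to0$ and as $t\to\infty$. They move by $O(\kappa)$ during $(0,1]$. By Gronwall's inequality, the flow from time $1$ to time $\infty$ is a homeomorphism that changes distances by a factor $1+O(\kappa\log R)$. Following trajectories backward from $\infty$ to $0$ therefore gives a map $\theta:\Omega\to\Omega$ that takes the uniform density to $f$ and satisfies
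\[
|\theta(\omega)-\theta(\omega')|=\bigl(1+O(\kappa\log R)\bigr)|\omega-\omega'|+O(\kappa).
\]
Let $\theta_1$ and $\theta_2$ be these maps for the two multisets. When $\kappa\log R$ is small,
\begin{equation}\label{eq:theta}
\bigl||\theta_2(\omega)-\theta_2(\omega')|-|\theta_1(\omega)-\theta_1(\omega')|\bigr|\le\delta\bigl(1+|\theta_1(\omega)-\theta_1(\omega')|\bigr).
\end{equation}

Draw $\omega\in\Omega$ and $\xi\in(0,1]$ uniformly and independently. For $i=1,2$, list by increasing mark the points of the $i$th multiset in the cell containing $\theta_i(\omega)$. If there are $m_i$ of them, select the one of rank $\lceil\xi m_i\rceil$. Each selected point is uniform in its multiset. The two distributions of marks are within $O(\kappa)$ of $(\mu_q)$, and all $\mu_q$ are positive constants. Hence the selected marks are equal or consecutive in $Q$.

The joint law of the selected pair, multiplied by $N$, is a doubly stochastic matrix. By the Birkhoff--von Neumann theorem, its support contains a bijection. Since cells have diameter at most $\delta$, \eqref{eq:theta} gives \eqref{eq:match}.
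\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Suppose that the players are balanced. Use Lemma \ref{lem:match} to match the points of $X_1,\dots,X_K$ to them. If player $n$ is matched to $x_n\in X_k$, set $a_n^*=k$.

In the dilated units, links have length at most $b\sqrt{\log N/K}\le\delta$. Therefore
\[
|p_m-p_{x_m}|\le2\delta,\qquad\bigl||T_m-Z_n|-|x_m-x_n|\bigr|\le8\delta\,(1+|x_m-x_n|).
\]
If $|x_m-x_n|\ge\sqrt\delta$, the interference of $m$ at $Z_n$ is within a factor $1\pm C\sqrt\delta$ of $p_{x_m}|x_m-x_n|^{-\alpha}$. Otherwise it is at least $(17\sqrt\delta)^{-\alpha}$. Take $\sqrt\delta\le s/2$, so that the first case applies to all co-channel pairs. Writing $X$ for the pattern of player $n$, we obtain
\[
I_n(a_n^*,\mathbf{a}^*)\le(1+C\sqrt\delta)F_{X-x_n}(x_n)\le C,\qquad
I_n(k,\mathbf{a}^*)\ge\min\bigl\{(17\sqrt\delta)^{-\alpha},\,(1-C\sqrt\delta)F_{X_k}(x_n)\bigr\}
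\]
for $k\ne a_n^*$. By \eqref{eq:gap}, the margin in \eqref{eq:margin} holds once $\delta$ is small in terms of $\alpha$ and $\Gamma$. By Lemma \ref{lem:basic}, every admissible pattern has at least two points when $R$ is large, so $I_n(a_n^*,\mathbf{a}^*)>0$.

The constants are chosen in the order $(\lambda,\rho,\gamma)$, then $\delta$ and $Q$, and finally $C_*$.
\end{IEEEproof}

\section{Convergence of the Dynamics}

A player who is not using a best response can make a nearby player dissatisfied by joining his channel. We show that this is enough to steer the whole network to $\mathbf{a}^*$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:dyn}]
Suppose that the players are balanced and that $\delta\le1/40$. Every cell $B$ then holds at least one player and at most $2K|B|$ players. Hence at most $K/2$ players are within distance $1/4$ of $Z_n$, and all remaining players together produce interference at most $CK$ there. At least $K/2$ channels contain none of the nearby players. Averaging over these channels gives
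\begin{equation}\label{eq:best}
\min_kI_n(k,\mathbf{a})\le C_4\qquad\text{for all }n\text{ and }\mathbf{a},
\end{equation}
where $C_4$ depends only on $\alpha$ and $\Gamma$. The received signal is at least $b^{-\alpha}(K/\log N)^{\alpha/2}$. This proves the bound on the signal-to-interference ratio.

Call two players \emph{adjacent} if their transmitters are within $2\delta$, and \emph{close} if they are within $4\delta$. The adjacency graph is connected, because $\Omega$ is connected and no cell is empty. We may assume that $\delta$ was chosen with $(5\delta)^{-\alpha}>C_4$. By \eqref{eq:best}, two close players who share a channel are then both \emph{dissatisfied}, meaning that neither uses a best response. A dissatisfied player moves to any specified channel with positive probability.

Start from a profile that is not a PNE. Designate one dissatisfied player as the \emph{blank}, and regard the channels of the other $N-1$ players as \emph{tiles}. In a \emph{slide}, the blank adopts the channel of a close player $m$, who is then dissatisfied and becomes the blank. A slide thus exchanges the blank with the tile at $m$.

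Slides can exchange the contents of any two adjacent players $n,m$ while restoring everything else. If one of them is the blank, a single slide does it. Otherwise, slide the blank along a shortest path toward $\{n,m\}$, stopping at a player $j$ adjacent to one of them. This player is close to both. Slide the blank from $j$ to $n$ to $m$ to $j$, which exchanges the two tiles, and then retrace the path. Transpositions along the edges of a connected graph generate all permutations. Hence every arrangement of the current tiles and the blank is reachable.

Suppose that the multiset of tiles differs from $\{a_2^*,\dots,a_N^*\}$. Then some channel $k$ occurs too often and another channel $k'$ too rarely. Every channel occurs in the target multiset, so there are at least two tiles $k$. Bring two of them to adjacent players, using at least one slide. The blank now shares a channel with the previous blank, who is close to him. At least one of the two players holding these tiles is not the previous blank. That player is dissatisfied and can move to $k'$, and the blank remains dissatisfied.

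Repeat this step until the multiset is correct. Then arrange the tiles as in $\mathbf{a}^*$, with player $1$ as the blank, and let him move to $a_1^*$.

Thus $\mathbf{a}^*$ is reachable from every profile that is not a PNE. The dynamics are a finite Markov chain in which every state leads to an absorbing state, so they are absorbed almost surely.
\end{IEEEproof}

\section{Games with Few Channels}

When $K$ is small, the network contains an isolated cluster of $K+1$ players who cannot agree on which two should share a channel.

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Identify the plane with $\mathbb{C}$. For $j\in\mathbb{Z}/3\mathbb{Z}$, let $A_j=e^{2\pi ij/3}$ and $B_j=(0.9+0.1i)A_j$. A \emph{cluster} consists of one player within $10^{-3}$ of each of these six points, and $K-5$ players within $10^{-3}$ of the origin.

Dilate $\mathcal{D}$ by $\sqrt N$ and put $r=1/\log N$. For a Poisson process of intensity $1$, a given unit disk contains a concentric cluster scaled by $r$, and no other player, with probability
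\[
e^{-\pi}\frac{(10^{-6}\pi r^2)^{K+1}}{(K-5)!}\ge N^{-1/2}
\]
for large $N$. The number of disjoint unit disks that fit in the region is proportional to $N$. Hence one of them has this property with probability tending to $1$, even after conditioning on exactly $N$ players. Also, with probability tending to $1$, every square of the unit grid holds at most $\log N$ players. Now measure lengths in units of $r$. The total interference at a receiver in the cluster from all outside players is then $O(r^\alpha\log N)$, which tends to $0$.

Consider a PNE. Some two players $n,m$ of the cluster share a channel. The cluster must use every channel, since otherwise $n$ would move to one that it does not use. Hence each other member is the only member on his channel. Player $n$ could join any one of them. For large $N$, it follows that $|T_m-Z_n|$ is within $0.01$ of the largest distance from $Z_n$ to a member other than $n$. The same holds with $n$ and $m$ exchanged.

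Name the six outer players after their points. Then $A_j$ and $B_j$ transmit to each other, and every member transmits to another member. The relevant distances are as follows, each up to $0.003$.
\begin{itemize}
\item From $A_j$, the other two $A$ players are at $1.732$, and all other members are within $1.701$.
\item From $B_j$, the player $A_{j+2}$ is at $1.701$, and all other members are within $1.596$.
\item From the center, the $A$ players are at $1$, and all other members are within $0.906$.
\end{itemize}
Therefore both $n$ and $m$ are $A$ players. If $n=A_j$, his receiver is $B_j$, so $m=A_{j+2}$. The same argument applied to $m$ gives $n=A_{j+1}$, a contradiction.
\end{IEEEproof}

\section{Conclusion}

For omnidirectional links in a smooth connected region, with $\alpha>2$ and a local power rule, a typical interference game with $C_*\log^3N\le K\le N/C_*$ has a strict pure equilibrium with a constant margin. Such a network has a channel plan that every selfish link prefers to follow, without any tolerance or change of utilities, and the trembling BR dynamics stop at an exact equilibrium.

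Three questions remain. First, we do not know whether the trembles can be removed, or whether some local dynamics reach an exact equilibrium in polynomial time. Second, for equal powers and nearest-neighbor links, the range of $K$ between orders $\log N/\log\log N$ and $\log^3N$ is unresolved. Third, the proof does not cover small loads, regions with corners, beamforming or unbounded power ratios.

\appendices

\section{Proof of Lemma \ref{lem:cyl}}

\begin{IEEEproof}
Put $\eta=1/H$ and divide the cylinder into squares of side $\eta$. There are $H^2$ rows, each with $H^2$ squares. A \emph{site} is the center of a square together with a mark.

Minimize $\E\,\mathcal{E}(Y)$ over all random patterns $Y$ of sites in which each site with mark $q$ is occupied with probability $\eta^2\mu_q$. This is a finite linear program. It is feasible, because the squares can be filled independently. Its dual is to maximize, over prices $\psi$ on the sites,
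\[
\min_X\Bigl(\mathcal{E}(X)-\sum_{x\in X}\psi(x)\Bigr)+\sum_x\eta^2\mu_{p_x}\psi(x).
\]
This function of $\psi$ is concave and invariant under rotation of the cylinder by $\eta$. Averaging over these rotations gives a maximizer that depends only on the depth and the mark. Let $Y$ be primal optimal. By complementary slackness, $Y$ almost surely minimizes $\Phi$ among patterns of sites. In particular,
\begin{equation}\label{eq:cs}
U_{Y-x}(x)\le\psi(x)\quad\text{for }x\in Y,\qquad\psi(y)\le U_Y(y)\quad\text{for every site }y.
\end{equation}

\emph{Bounds on the price.} Every site is occupied with positive probability, so $\psi\ge0$. Fix a site $y$. The expected number of points of $Y$ within $1/4$ of $y$ is at most $1/4$, and the expected contribution of all other points to $U_Y(y)$ is at most $C$. By Markov's inequality, $U_Y(y)\le2C$ with positive probability. Hence $\psi\le V$ for a suitable $V\ge1$, and \eqref{eq:cs} shows that $Y$ is $2s$-separated.

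A disk of radius $2$ centered on the cylinder contains more than one point of $Y$ in expectation. With positive probability it therefore contains two points, at distance at most $4\le\rho/2$. By \eqref{eq:cs}, their prices are at least $4^{-\alpha}$. This proves part 3.

\emph{Variation of the price.} For $x\in Y$, let $g_x$ be the derivative of $U_{Y-x}$ at $x$ in the depth direction. Then $|g_x|\le C$. We show that $g_x$ is small on average by comparing $Y$ with a competitor, built in three steps. Let $M=\lceil\sqrt H\rceil$.

First, on the infinite cylinder, change the depth of every $x$ by $\xi_x$, which is $-c'g_x$ rounded toward zero to a multiple of $\eta$. For a small constant $c'$ we have $|\xi_x|\le s/8$. By Taylor's formula and \eqref{eq:sum}, the energy $\mathcal{E}$ changes by at most
\[
\sum_xg_x\xi_x+C\sum_x\xi_x^2\le-\frac{c'}2\sum_xg_x^2+C\eta|Y|.
\]
Second, delete the points whose original depth is outside $[1,H-M-1]$. This does not raise $\mathcal{E}$. Third, increase all depths by a common independent amount $\sigma$, uniform in $\{0,\eta,\dots,M-\eta\}$. This leaves $\mathcal{E}$ unchanged, and the result is a pattern of sites.

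If all $\xi_x$ were zero, the expected total price would drop by at most $CHM$, because all rows have the same occupation probabilities. After averaging over $\sigma$, the displacement $\xi_x$ changes the price of $x$ by at most $V/M$. Since $Y$ is a minimizer and $\E|Y|=H^2$,
\[
\E\sum_xg_x^2\le C\bigl(H+HM+H^2/M\bigr)\le CH^{3/2}.
\]
By the Cauchy--Schwarz inequality, $\E\sum_x|g_x|\le CH^{7/4}$.

Moving one point $x\in Y$ to an adjacent row cannot lower $\Phi$. If $x$ has depth $h$ and mark $q$, this gives
\[
\psi(h\pm\eta,q)-\psi(h,q)\le\eta|g_x|+C\eta^2
\]
whenever the adjacent row exists. Each row contains $\mu_q$ points with mark $q$ in expectation. Take positive parts, sum over $x\in Y$ and both signs, and take expectations. Writing $\mathrm{TV}$ for total variation, we get
\[
\sum_q\mu_q\,\mathrm{TV}\bigl(\psi(\cdot,q)\bigr)\le2\eta\,\E\sum_x|g_x|+C\le CH^{3/4}.
\]
The interval $[H/4,3H/4]$ contains at least $cH^{4/5}$ disjoint closed intervals of length $H^{1/5}$. On one of them the weighted variation is at most $CH^{-1/20}$. This proves part 4.

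\emph{Removing the grid.} Extend $\psi$ to be constant across each row, taking the larger value on the line between two rows. Translate $Y$ by an independent uniform vector in $(-\eta/2,\eta/2)^2$. This gives part 1, and it changes neither energies nor prices.

Given an $s/4$-separated $Y'$, move each point of $Y'\setminus Y$ by at most $2\eta$ to a translated site with the same mark and price. By \eqref{eq:sum}, this changes $\Phi(Y')$ by at most $C\eta|Y'\setminus Y|$. Minimality of $Y$ now gives part 2.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:unif}}

\begin{IEEEproof}
We fill $\Omega$ with pieces of $Y$, separated by random seams. We then show that the result can be made stable by changing it only near the seams.

\emph{The patchwork.} Make the following choices independently of one another and of $Y$. Choose $h_1$ uniformly in $J$. Choose a uniform starting point on each component of $\partial\Omega$. Choose a uniformly shifted square grid of side $D$. The set of seams $\Sigma$ consists of the curves $\{h=h_1\}$, the inward normal segments of length $h_1$ from the starting points, and the grid lines inside $\{h\ge h_1\}$.

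On each component of the collar $\{h<h_1\}$, use as coordinates the depth $h$ and the arclength from the starting point to the nearest boundary point. These coordinates distort areas, and bounded distances away from $\Sigma$, by a factor $1+O(H/R)$. Use them to fill the collar with the periodic lift of $Y$ to $\mathbb{R}\times[0,H]$.

Next, put a translate of $Y\cap([0,D)\times J)$ in every grid square of the plane, and delete the points within distance $1$ of the grid lines. Call this infinite periodic configuration $W$, and fill $\{h\ge h_1\}$ with it. Finally, delete all points within distance $1$ of $\Sigma$. The result is an $s$-separated pattern $X_0$.

Suppose that $X'$ is an $s/2$-separated pattern in $\Omega$, and that $X'\triangle X_0$ has diameter at most $2D$ and lies at distance more than $3\rho$ from $\Sigma$. Then
\begin{equation}\label{eq:local}
\Phi(X')\ge\Phi(X_0)-o(1)\,|X'\triangle X_0|.
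\end{equation}
Indeed, $w$ has range $\rho$, so changes in different components of $\Omega\setminus\Sigma$ do not interact. Since $D=o(H)$, the change in one component can be read as a change of $Y$ into an $s/4$-separated pattern on the cylinder. For each changed point, the two readings differ by $O(H/R)$ in energy, by \eqref{eq:sum}. They differ by $O(H^{-1/20})$ in price, by \eqref{eq:price} and part 4 of Lemma \ref{lem:cyl}. Part 2 of that lemma now gives \eqref{eq:local}.

\emph{The repair.} Let $X$ be a measurably chosen minimizer of $\Phi(X)+\lambda|X\triangle X_0|$. It is stable by Lemma \ref{lem:basic}. Put $\mathcal{M}=X\triangle X_0$. We claim that $\mathcal{M}$ lies within a constant distance $L$ of $\Sigma$.

Suppose that $z\in\mathcal{M}$ is farther than $L$ from $\Sigma$. Let $m(r)$ be the number of points of $\mathcal{M}$ at distance at most $r$ from $z$. Call two points of $\mathcal{M}$ \emph{partners} if their distance is less than $s/2$. Since $X$ and $X_0$ are $s$-separated, each point has at most one partner.

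For $0\le r\le L-5\rho$, let $\mathcal{A}$ consist of the points of $\mathcal{M}$ within $r+\rho$ of $z$, together with their partners. Both $X\triangle\mathcal{A}$ and $X_0\triangle\mathcal{A}$ are $s/2$-separated. Minimality of $X$ and \eqref{eq:local} give
\[
\Phi(X\triangle\mathcal{A})-\Phi(X)\ge\lambda|\mathcal{A}|,\qquad
\Phi(X_0\triangle\mathcal{A})-\Phi(X_0)\ge-\frac\lambda2|\mathcal{A}|.
\]
Add these inequalities. On the left, all prices cancel. So do all pair terms, except those joining a point of $\mathcal{A}$ to a point of $\mathcal{M}\setminus\mathcal{A}$. Such a pair has distance at least $s/2$, and it contributes nothing if its point in $\mathcal{A}$ is within $r$ of $z$. Hence \eqref{eq:sum} gives
\[
\frac\lambda2\,m(r)\le C\bigl(m(r+2\rho)-m(r)\bigr).
\]
Since $m(0)\ge1$, the function $m$ grows exponentially up to radius $L-5\rho$. Separation gives $m(r)\le C(1+r)^2$. For a sufficiently large constant $L$ this is a contradiction, which proves the claim.

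\emph{The intensity.} A set $B$ of diameter at most $1$ is within distance $L$ of $\Sigma$ with probability $O(1/D)$. On this event it contains a bounded number of points. Off this event, $X$ agrees with $X_0$ in $B$. Given the seams, the expected number of points with mark $q$ in $B$ is then $\mu_q|B|(1+O(H/R))$, by part 1 of Lemma \ref{lem:cyl}. Since $1/D+H/R=O(R^{-1/10})$, the lemma follows.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:size}}

\begin{IEEEproof}
We first show that changing the density by a fraction of order $\tau$ costs only order $\tau^2$ per unit area. Throughout, deleting one point from an $s/2$-separated pattern changes $\Phi$ by at most $C$.

Let $\Phi_*=\min\Phi$, attained at a stable pattern $X_*$. Let $W$ and $X_0$ be as in Appendix B. Consider a grid square $S\subset\{h>H\}$. Remove from $X_0$ its points in $S$ that are farther than $3\rho$ from $\partial S$, and insert the points of $X_*\cap S$ that are farther than $4\rho$ from $\partial S$. By \eqref{eq:local},
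\[
\Phi(X_*\cap S)\ge\Phi(W\cap S)-o(D^2).
\]
These squares cover all of $\Omega$ except for area $o(l)$, and the interactions across their sides total $O(l/D)$. Summing gives
\begin{equation}\label{eq:nearmin}
\Phi(W\cap\Omega)\le\Phi_*+o(l).
\end{equation}

For $\zeta\in[1/2,3/2]$, let $W_\zeta=(\zeta^{-1/2}W)\cap\Omega$, where the dilation preserves marks. This pattern is $s/2$-separated. The configuration $W$ is stationary, and $v(x)=\psi(h_0,p_x)$ outside a set of area $o(l)$. Therefore $\E|W_\zeta|=\zeta l+o(l)$ and $\E\,\Phi(W_\zeta)=l\phi(\zeta)+o(l)$, where
\[
\phi(\zeta)=\zeta\,\E\sum_{x\in W\cap[0,1)^2}\Bigl(\frac12\sum_{y\in W-x}p_xp_y\,w\bigl(\zeta^{-1/2}(x-y)\bigr)-\psi(h_0,p_x)\Bigr).
\]
By \eqref{eq:sum}, $|\phi''|\le C$. Hence $\phi(1+2\tau)+\phi(1-2\tau)-2\phi(1)\le C\tau^2$ for $\tau\le1/4$. By \eqref{eq:nearmin}, both $\phi(1\pm2\tau)$ are at least $\phi(1)-o(1)$, so both are at most $\phi(1)+C\tau^2+o(1)$. For a sufficiently small constant $\tau$, we conclude that
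\begin{equation}\label{eq:cheap}
\E\,\Phi(W_{1\pm2\tau})\le\Phi_*+\lambda\tau l/4.
\end{equation}

Let $X$ minimize $\Phi(X)+\lambda\bigl||X|-j\bigr|$. It is stable by Lemma \ref{lem:basic}. Suppose that $|X|<j-C_2$, and put $\Phi^+(X')=\Phi(X')-\lambda|X'|$. On patterns with at most $j$ points, the function that $X$ minimizes equals $\Phi^++\lambda j$. We have $\Phi^+(X)\ge\Phi_*-\lambda(1+\tau)l$. By \eqref{eq:cheap}, some realization $W'$ of $W_{1+2\tau}$ therefore satisfies
\[
\Phi^+(W')\le\Phi^+(X)-\lambda\tau l/2.
\]

Tile the plane by squares of a large constant side $L'$. For each square $S$ that meets $\Omega$, let $X^S$ consist of the points of $X$ outside $S$ and the points of $W'\cap S$ farther than $\rho$ from $\partial S$. Then
\[
\Phi^+(X^S)-\Phi^+(X)=\Phi^+(W'\cap S)-\Phi^+(X\cap S)+O(L').
\]
The sum over all squares is $\Phi^+(W')-\Phi^+(X)+O(l/L')$. The implied constants do not depend on $L'$, so the sum is negative when $L'$ is large. Hence $\Phi^+(X^S)<\Phi^+(X)$ for some $S$.

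Let $C_2$ bound the number of points of an $s/2$-separated pattern in a square of side $L'$. Then $|X^S|\le j$, which contradicts the choice of $X$. The case $|X|>j+C_2$ is the same, with $W_{1-2\tau}$ and $\Phi(X')+\lambda|X'|$.
\end{IEEEproof}

\end{document}
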